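# A short proof of the Gaussian approximation of the tail expectile process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daouia, Girard and Stupfler obtained a joint weighted Gaussian approximation of the tail empirical expectile and quantile processes. It concerns independent, identically distributed observations with finite variance, under a second-order heavy-tail condition with tail index $\gamma<1/2$, at intermediate levels satisfying the usual bias condition. We give a short proof under the same assumptions. An expectile is the maximum of an explicit functional of the quantile function, so the difference between two expectiles lies between two explicit linear expressions. This elementary inequality transfers the classical approximation of the tail quantile process to expectiles. The same computation gives their second theorem, which compares sample and population expectiles level by level, without its restriction to a negative second-order parameter.

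**Keywords:** Asymmetric least squares, Envelope argument, Expectile, Extremes, Heavy tails, Tail quantile process.

## 1. Introduction

Asymmetric least squares was introduced by Newey and Powell [12] as a quadratic counterpart of quantile estimation. For an integrable random variable $Y$ and $\tau\in(0,1)$, it defines the $\tau$th expectile
$$
\xi_\tau=\arg\min_{x\in\mathbb R}\mathbb E\{\eta_\tau(Y-x)-\eta_\tau(Y)\},\qquad \eta_\tau(y)=|\tau-\mathbf 1(y\le 0)|\,y^2 .
$$
With $\mu=\mathbb E(Y)$ and $y_+=\max(y,0)$, the first-order condition for this problem is
$$
(1-\tau)(\xi_\tau-\mu)=(2\tau-1)\,\mathbb E(Y-\xi_\tau)_+ . \tag{1}
$$
For $\tau\ge1/2$, expectiles are coherent and elicitable risk measures (Bellini *et al.* [1], Ziegel [15]), which explains the interest in estimating them at levels close to one.

The asymptotics of sample expectiles at fixed levels are treated by Holzmann and Klar [10] and Krätschmer and Zähle [11]. For heavy tails, Daouia *et al.* [3] proved asymptotic normality at a single intermediate level. Daouia, Girard and Stupfler [4] then approximated the whole tail expectile process in a weighted supremum norm, jointly with the tail quantile process. This is Theorem 1 of [4], proved in the supplement to that article. Its quantile part is a rescaled form of a classical result (Drees [9], de Haan and Ferreira [6]). The difficulty lies in the expectile part, since sample expectiles are only defined implicitly.

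The present paper derives the expectile part from the quantile part by a deterministic argument. We write an expectile as a maximum, and compare two maxima by evaluating each function at the maximizer of the other. Both ideas are known. The maximum formula is a form of the dual representation of expectiles in Bellini *et al.* [1] and Delbaen ([7], Theorem 4). It also appears in Drapeau and Tadese ([8], Propositions 3.1 and 3.2), who study the relation between expectiles and Expected Shortfall. The comparison of maxima is the envelope argument of Danskin [2], used for sample optimal values by Shapiro [14]; see Pflug and Wozabal [13] for related limit theory for risk functionals. Delbaen ([7], Theorem 9) uses such a comparison to prove Wasserstein continuity of expectiles. Our contribution is to show that, applied against an exact Pareto tail, it yields the full weighted approximation.

The resulting proof needs no approximation of the tail empirical distribution function, no inversion of an approximated process and no modulus of continuity for Brownian motion. It uses no result from [3] or [4]. One linearization, applied to the sample and then to the population, gives the Gaussian term and both bias terms.

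Section 2 recalls the model and the classical facts about quantiles, and states the two theorems. Section 3 presents the linearization. Section 4 concludes. The Supplementary Material, included below, contains all the proofs.

## 2. Tail empirical expectile process

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with mean $\overline Y_n$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. Write $q_\tau$ for the left-continuous quantile function of $Y$. Write $\widehat q_\tau=Y_{\lceil n\tau\rceil,n}$ and $\widetilde\xi_\tau$ for the quantiles and expectiles of the empirical distribution. Given levels $\tau_n\to1$, we abbreviate
$$
p=1-\tau_n,\qquad k=np,\qquad \delta=k^{-1/2},\qquad q=q_{\tau_n}.
$$
The number $k$ need not be an integer. The tail empirical quantile and expectile processes are
$$
s\mapsto\widehat q_{1-ps}=Y_{n-\lfloor ks\rfloor,n}\qquad\text{and}\qquad s\mapsto\widetilde\xi_{1-ps},\qquad 0<s\le1 .
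$$
We say that $X_n(s)=o_{\mathbb P}(w_n(s))$ uniformly when $\sup_s|X_n(s)|/w_n(s)=o_{\mathbb P}(1)$, and similarly for $O_{\mathbb P}$, $o$ and $O$.

### 2.1. Statistical model and preliminary results

Put $U(t)=q_{1-1/t}$. We work under the standard second-order condition.

$\mathcal C_2(\gamma,\rho,A)$: The function $A$ tends to $0$ at infinity and has ultimately constant sign, $\rho\le0$, and for all $x>0$,
$$
\lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(tx)}{U(t)}-x^\gamma\right]=x^\gamma\,\frac{x^\rho-1}{\rho}.
$$

When $\rho=0$, the last fraction means $\log x$. We set
$$
\theta=\gamma^{-1}-1,\qquad a=A(1/p),\qquad D(t)=\frac{t^{-\rho}-1}{\rho},
$$
with $D(t)=-\log t$ when $\rho=0$, and note the identity
$$
D(st)=D(t)+t^{-\rho}D(s). \tag{2}
$$
Apart from basic regular variation, we take only the following from extreme value theory.

**Proposition 1 (classical).** *Assume $\mathcal C_2(\gamma,\rho,A)$ with $\gamma>0$.*

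*(i) The function $|A|$ is regularly varying with index $\rho$. For any $T,\varepsilon>0$, as $p\to0$,*
$$
\frac{q_{1-pt}}{q_{1-p}}=t^{-\gamma}\Big(1+A(1/p)\{D(t)+o(t^{-\varepsilon})\}\Big)\quad\text{uniformly in }t\in(0,T].
$$

*(ii) Let $K=K_n\to\infty$ be integers with $K/n\to0$ and $\sqrt K A(n/K)=O(1)$. There are standard Brownian motions $B_n$ such that, for any $\varepsilon>0$, uniformly in $u\in(0,1]$,*
$$
\frac{Y_{n-\lfloor Ku\rfloor,n}}{U(n/K)}=u^{-\gamma}\left(1+\frac{\gamma B_n(u)}{u\sqrt K}+A(n/K)D(u)+o_{\mathbb P}\Big(\frac{u^{-1/2-\varepsilon}}{\sqrt K}\Big)\right).
$$

Part (i) is given by Theorems 2.3.3 and 2.3.9 in [6], with $x=1/t$. Part (ii) is Theorem 2.4.8 in [6]; see also [9]. The uniform statements in [6] use a function $A_0\sim A$. Replacing it by $A$ only changes the remainders, because $D(t)=O(t^{-\varepsilon})$ uniformly on $(0,T]$. As in [4], we work with a version of the sample on a probability space rich enough to carry the Brownian motions.

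### 2.2. Main results

The first statement is Theorem 1 of [4]. We write $Y_-=\min(Y,0)$.

**Theorem 1.** *Assume $\mathbb E|Y_-|^2<\infty$ and $\mathcal C_2(\gamma,\rho,A)$ with $0<\gamma<1/2$. Let $\tau_n\to1$ with $k\to\infty$ and $\sqrt k\,a=O(1)$. Then there are standard Brownian motions $W_n$ such that, for any $\varepsilon>0$, uniformly in $s\in(0,1]$,*
$$
\frac{\widehat q_{1-ps}}{q_{\tau_n}}=s^{-\gamma}\Big(1+\delta\gamma\sqrt\theta\,s^{-1}W_n(s/\theta)+aD(s)+o_{\mathbb P}(\delta s^{-1/2-\varepsilon})\Big) \tag{3}
$$
*and*
$$
\begin{aligned}
\frac{\widetilde\xi_{1-ps}}{\xi_{\tau_n}}=s^{-\gamma}\Big(1&+(s^\gamma-1)\frac{\gamma\theta^\gamma}{q_{\tau_n}}(\mu+o(1))+\delta G_n(s)\\
&+\frac{(1-\gamma)\theta^{-\rho}}{1-\gamma-\rho}\,aD(s)+o_{\mathbb P}(\delta s^{-1/2-\varepsilon})\Big),
\end{aligned} \tag{4}
$$
*where*
$$
G_n(s)=\gamma^2\sqrt\theta\,s^{\gamma-1}\int_0^sW_n(t)\,t^{-\gamma-1}\,dt .
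$$

No continuity of the distribution is assumed. Nor is any relation imposed between $1/q$ and $\delta$, so the term containing $\mu$ may be much larger than the Gaussian term.

The second statement is Theorem 2 of [4], where it carries the additional assumption $\rho<0$.

**Theorem 2.** *Under the conditions of Theorem 1, including the case $\rho=0$, and with the same $W_n$, we have for any $\varepsilon>0$*
$$
\frac{\widetilde\xi_{1-ps}}{\xi_{1-ps}}=1+\delta G_n(s)+o_{\mathbb P}(\delta s^{-1/2-\varepsilon})\quad\text{uniformly in }s\in(0,1].
$$

## 3. Linearization of tail expectiles

From now on the conditions of Theorem 1 are in force. In particular $\theta>1$, and regular variation of $U$ gives $q\to\infty$, $pq\to0$ and $\mathbb E(Y^2)<\infty$. We take $n$ large enough that $q>0$ and $p<1/(4\theta)$.

### 3.1. Background

Introduce the rescaled quantile functions
$$
Q_n(t)=q_{1-pt}/q,\qquad \widehat Q_n(t)=\widehat q_{1-pt}/q,\qquad 0<t<1/p,
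$$
and put $b=b(s)=s/(1-2ps)$, so that $s\le b\le 2s$. Since $\mathbb E(Y-y)_+=p\int_0^{1/p}(q_{1-pt}-y)_+\,dt$, equation (1) at level $1-ps$ takes the form
$$
b\,(x-m)=\int_0^{1/p}(f(t)-x)_+\,dt . \tag{5}
$$
It holds for both of the triples
$$
(f,m,x)=\big(Q_n,\ \mu/q,\ \xi_{1-ps}/q\big)\qquad\text{and}\qquad(f,m,x)=\big(\widehat Q_n,\ \overline Y_n/q,\ \widetilde\xi_{1-ps}/q\big).
$$

We study (5) for any real $m$ and any nonincreasing integrable $f$ on $(0,1/p)$. Its right-hand side is continuous, nonnegative and nonincreasing in $x$. There is therefore a unique solution $x$, and it is nonincreasing in $b$, hence in $s$. Two solutions are compared as follows.

**Lemma 1.** *Let $(f,m,x)$ and $(f_*,m_*,x_*)$ satisfy (5) with the same $b$. Let $v$ and $v_*$ be the lengths of the intervals $\{f>x\}$ and $\{f_*>x_*\}$. Then*
$$
\Delta(v_*)\le x-x_*\le\Delta(v),\qquad\text{where}\quad \Delta(u)=\frac{b(m-m_*)+\int_0^u(f-f_*)}{b+u}.
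$$

### 3.2. Comparison with a Pareto tail

We take $f_*(t)=t^{-\gamma}$ and $m_*=\mu/q$ as the reference. Keeping $\mu/q$ in the reference equation is what lets us leave its size relative to $\delta$ unrestricted.

**Lemma 2.** *For this reference, write the solution of (5) as $x_*(s)=(\theta s)^{-\gamma}y_n(s)$. Then, uniformly in $s\in(0,1]$,*
$$
y_n(s)\to1\qquad\text{and}\qquad y_n(s)-y_n(1)=(s^\gamma-1)\frac{\gamma\theta^\gamma}{q}(\mu+o(1)).
$$

If $f$ is close to $f_*$, both $v$ and $v_*$ should be close to $\theta s$. The two bounds in Lemma 1 then agree to first order. The next result makes this precise.

**Proposition 2.** *Let $\gamma<\beta<\beta'<1$. Let $x_n(s)$ solve (5) for a nonincreasing integrable function $f_n$ and a number $m_n$, both possibly random. Put $h_n(t)=f_n(t)-t^{-\gamma}$, and suppose that*
$$
M_n:=\sup_{0<t\le2\theta}t^\beta|h_n(t)|=O_{\mathbb P}(\delta)\qquad\text{and}\qquad m_n-m_*=o_{\mathbb P}(\delta).
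$$
*Then*
$$
x_n(s)=x_*(s)+\frac\gamma s\int_0^{\theta s}h_n(t)\,dt+o_{\mathbb P}(\delta s^{-\beta'})\quad\text{uniformly in }s\in(0,1].
$$

The theorems follow by inserting the expansions of Proposition 1 into this integral.

## 4. Concluding remarks

To first order, the tail expectile process is a running average of the tail quantile process. This accounts for the integral in $G_n$ and for the coefficient of $aD(s)$ in (4). It also shows the role of the condition $\gamma<1/2$, which makes the weight $t^{-\gamma-1/2-\varepsilon}$ integrable at zero for small $\varepsilon$.

Beyond the existence of the mean, the moment condition on $Y_-$ serves only to ensure that $\overline Y_n-\mu=o_{\mathbb P}(q\delta)$. Independence is used only there and in Proposition 1(ii). Approximations of the tail quantile process are also available for mixing sequences (Davison *et al.* [5]), and Proposition 2 makes no reference to independence. We do not pursue that extension here.

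## Supplementary Material

### A. Proofs of the auxiliary results

**Proof of Lemma 1.** For $0\le u\le1/p$, equation (5) gives $b(x-m)\ge\int_0^u(f-x)$. Equality holds at $u=v$ because $f$ is nonincreasing. Hence
$$
x=\max_u\Phi(u)=\Phi(v),\qquad\text{where}\quad\Phi(u)=\frac{bm+\int_0^uf}{b+u}. \tag{6}
$$
Likewise $x_*=\max_u\Phi_*(u)=\Phi_*(v_*)$. Therefore
$$
\Phi(v_*)-\Phi_*(v_*)\le x-x_*\le\Phi(v)-\Phi_*(v),
$$
and $\Phi-\Phi_*=\Delta$. $\square$

**Proof of Lemma 2.** For $x>p^\gamma$, the right-hand side of (5) equals $x^{-\theta}/\theta$. Substituting $x=(\theta s)^{-\gamma}y$ turns (5) into
$$
y^{1/\gamma}-z\,y^{\theta}=1-w,\qquad z=(\theta s)^\gamma\mu/q,\quad w=2ps .
$$
By the implicit function theorem, this equation has a $C^1$ solution $y=\varphi(z,w)$ near $(0,0)$, with $\varphi(0,0)=1$ and $\partial_z\varphi(0,0)=\gamma$. Our $z$ and $w$ tend to zero uniformly in $s$. So for large $n$ the corresponding $x$ exceeds $p^\gamma$ for every $s$, and $y_n(s)=\varphi(z,w)\to1$ uniformly. The mean value theorem gives, uniformly in $s$,
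$$
y_n(s)-y_n(1)=(\gamma+o(1))(s^\gamma-1)\,\theta^\gamma\mu/q+O(p(1-s)).
$$
The result follows because $1-s\le(1-s^\gamma)/\gamma$ and $p=o(1/q)$. $\square$

**Proof of Proposition 2.** Apply Lemma 1 for each $s$, and denote its quantities by $v(s)$, $v_*(s)$ and $\Delta_s$. By Lemma 2,
$$
v_*(s)=x_*(s)^{-1/\gamma}=\theta s(1+o(1))\quad\text{uniformly in }s\in(0,1].
$$
In particular $v_*(s)\le2\theta$ for all $s$ when $n$ is large.

*Step 1: a bound on $(0,1]$.* Since $b\ge s$ and $s^\beta u^{1-\beta}\le s+u$,
$$
\sup_{0\le u\le2\theta}|\Delta_s(u)|\le|m_n-m_*|+\frac{M_n}{1-\beta}\,s^{-\beta}=O_{\mathbb P}(\delta s^{-\beta}) \tag{7}
$$
uniformly in $s$. Monotonicity in $s$ and the lower bound in Lemma 1 now give
$$
x_n(s)\ge x_n(1)\ge x_*(1)+\Delta_1(v_*(1))=\theta^{-\gamma}+o_{\mathbb P}(1).
$$
On the other hand, $f_n(2\theta)=(2\theta)^{-\gamma}+o_{\mathbb P}(1)$. Thus, with probability tending to one, $f_n(2\theta)<x_n(s)$ for all $s$, and so $v(s)\le2\theta$ for all $s$. Lemma 1 and (7) yield
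$$
x_n(s)-x_*(s)=O_{\mathbb P}(\delta s^{-\beta})\quad\text{uniformly in }s\in(0,1]. \tag{8}
$$

*Step 2: the expansion away from zero.* Fix $\eta\in(0,1)$. All estimates in this step are uniform in $s\in[\eta,1]$. By (8) and the assumption on $M_n$, for each fixed $\lambda\in(0,2]$,
$$
x_n(s)=(\theta s)^{-\gamma}+o_{\mathbb P}(1),\qquad f_n(\lambda\theta s)=(\lambda\theta s)^{-\gamma}+o_{\mathbb P}(1).
$$
Since $f_n$ is nonincreasing, taking $\lambda$ just below and just above $1$ shows that $v(s)=\theta s+o_{\mathbb P}(1)$.

Let $u$ be either $v(s)$ or $v_*(s)$. Then $b+u=s/\gamma+o_{\mathbb P}(1)$. As $h_n=O_{\mathbb P}(\delta)$ uniformly on $[\theta\eta/2,2\theta]$, we also have $\int_{\theta s}^uh_n=o_{\mathbb P}(\delta)$. Finally $\int_0^{\theta s}h_n=O_{\mathbb P}(\delta)$ and $m_n-m_*=o_{\mathbb P}(\delta)$. Hence
$$
\Delta_s(u)=\frac\gamma s\int_0^{\theta s}h_n+o_{\mathbb P}(\delta).
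$$
By Lemma 1, $x_n(s)-x_*(s)$ has the same expansion.

*Step 3: conclusion.* Let $R_n(s)=x_n(s)-x_*(s)-(\gamma/s)\int_0^{\theta s}h_n$. By (8) and the assumption on $M_n$, the variable $Z_n=\delta^{-1}\sup_{0<s\le1}s^\beta|R_n(s)|$ is $O_{\mathbb P}(1)$. Splitting at $s=\eta$ and using Step 2,
$$
\delta^{-1}\sup_{0<s\le1}s^{\beta'}|R_n(s)|\le\eta^{\beta'-\beta}Z_n+o_{\mathbb P}(1).
$$
Let $n\to\infty$ and then $\eta\to0$. $\square$

### B. Proofs of the main results

It suffices to consider $0<\varepsilon<\min(\gamma,1/2-\gamma)$. By the law of the iterated logarithm, any sequence of standard Brownian motions is $O_{\mathbb P}(t^{1/2-\varepsilon})$ uniformly on each interval $(0,T]$. Recall also that $a=O(\delta)$ and that $D(t)=O(t^{-\varepsilon})$ uniformly on such intervals.

**Proof of Theorem 1.** *Step 1: quantiles.* We first rescale Proposition 1(ii) to cover $(0,2\theta]$. Take $K=\lceil2\theta k\rceil$ and $c=K/k\to2\theta$. By Proposition 1(i),
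$$
A(n/K)=c^{-\rho}a+o(\delta),\qquad U(n/K)/q=c^{-\gamma}\big(1+aD(c)+o(\delta)\big).
$$
So Proposition 1(ii) applies. Put $u=t/c$ there and multiply by $U(n/K)/q$. The two terms in $a$ combine, since $D(c)+c^{-\rho}D(t/c)=D(t)$ by (2). The cross terms are $O_{\mathbb P}(\delta^2t^{-\gamma-1/2-\varepsilon})$. With the standard Brownian motion $W_n(t)=\sqrt{c/\theta}\,B_n(\theta t/c)$, we obtain, for every $\varepsilon>0$ and uniformly in $t\in(0,2\theta]$,
$$
\widehat Q_n(t)-t^{-\gamma}=a\,t^{-\gamma}D(t)+\delta\gamma\sqrt\theta\,t^{-\gamma-1}W_n(t/\theta)+o_{\mathbb P}(\delta t^{-\gamma-1/2-\varepsilon}). \tag{9}
$$
This contains (3). By Proposition 1(i), $Q_n$ satisfies (9) without the Brownian term and with $o$ in place of $o_{\mathbb P}$.

*Step 2: expectiles.* Take $\beta=\gamma+1/2+\varepsilon/2$ and $\beta'=\gamma+1/2+\varepsilon$. By Step 1, used with $\varepsilon/2$, both $\widehat Q_n$ and $Q_n$ satisfy the condition on $M_n$ in Proposition 2. Moreover,
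$$
(\overline Y_n-\mu)/q=O_{\mathbb P}(n^{-1/2}/q)=o_{\mathbb P}(\delta).
$$
Proposition 2 therefore applies to both triples in Section 3.1. After multiplication by $(\theta s)^\gamma$, its integral term becomes $Lh_n(s)$, where
$$
Lh(s)=\gamma\theta^\gamma s^{\gamma-1}\int_0^{\theta s}h(t)\,dt .
$$
We apply $L$ to the three terms of (9).

- By the substitution $t=su$ and (2), the first term gives $a\{c_0+c_1D(s)\}$, where $c_0=\gamma\theta^\gamma\int_0^\theta u^{-\gamma}D(u)\,du$ and
$$
c_1=\gamma\theta^\gamma\int_0^\theta u^{-\gamma-\rho}\,du=\frac{(1-\gamma)\theta^{-\rho}}{1-\gamma-\rho}.
$$
- By the substitution $t=\theta u$, the second term gives $\delta G_n(s)$. Note that $G_n(s)=O_{\mathbb P}(s^{-1/2-\varepsilon})$ uniformly.
- Since $\gamma+1/2+\varepsilon<1$, the remainder gives $o_{\mathbb P}(\delta s^{-1/2-\varepsilon})$.

Thus, uniformly in $s\in(0,1]$,
$$
\widetilde r_n(s):=(\theta s)^\gamma\,\frac{\widetilde\xi_{1-ps}}q=y_n(s)+a\{c_0+c_1D(s)\}+\delta G_n(s)+o_{\mathbb P}(\delta s^{-1/2-\varepsilon}), \tag{10}
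$$
$$
r_n(s):=(\theta s)^\gamma\,\frac{\xi_{1-ps}}q=y_n(s)+a\{c_0+c_1D(s)\}+o(\delta s^{-1/2-\varepsilon}). \tag{11}
$$

*Step 3: normalization.* We have $s^\gamma\widetilde\xi_{1-ps}/\xi_{\tau_n}=\widetilde r_n(s)/r_n(1)$. Subtracting (11) at $s=1$ from (10), and using $D(1)=0$, we get
$$
s^\gamma\,\frac{\widetilde\xi_{1-ps}}{\xi_{\tau_n}}-1=\frac{y_n(s)-y_n(1)+c_1aD(s)+\delta G_n(s)+o_{\mathbb P}(\delta s^{-1/2-\varepsilon})}{r_n(1)} .
$$
Insert the expansion of $y_n(s)-y_n(1)$ from Lemma 2. The denominator tends to $1$ by (11). Its effect on the first term is absorbed in the factor $\mu+o(1)$. Its effect on the other terms, which are $O_{\mathbb P}(\delta s^{-1/2-\varepsilon})$, is absorbed in the remainder. This proves (4). $\square$

**Proof of Theorem 2.** Subtracting (11) from (10) at the same $s$ gives
$$
\frac{\widetilde\xi_{1-ps}}{\xi_{1-ps}}-1=\frac{\delta G_n(s)+o_{\mathbb P}(\delta s^{-1/2-\varepsilon})}{r_n(s)}, \tag{12}
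$$
and it remains to control the denominator. By Potter's bounds ([6], Proposition B.1.9), $Q_n(s)\ge s^{-\gamma+\varepsilon}/2$ for all $s\in(0,1]$ when $n$ is large. Taking $u=s$ in (6), and using $b\le2s$ and $\varepsilon<\gamma$, we get for large $n$ and all $s\in(0,1]$
$$
\frac{\xi_{1-ps}}q\ge\frac{Q_n(s)}3-\frac{|\mu|}q\ge\frac{s^{-\gamma+\varepsilon}}7 .
$$
Hence $r_n(s)\ge s^\varepsilon/7$. By (11) and Lemma 2, $r_n\to1$ uniformly on $[\eta,1]$ for each $\eta\in(0,1)$. Therefore
$$
\sup_{0<s\le1}s^{2\varepsilon}\left|\frac1{r_n(s)}-1\right|\le8\eta^\varepsilon+o(1),
$$
so that $1/r_n(s)=1+o(s^{-2\varepsilon})$ uniformly. The right-hand side of (12) is then $\delta G_n(s)+o_{\mathbb P}(\delta s^{-1/2-3\varepsilon})$. Since $\varepsilon$ is arbitrarily small, the proof is complete. $\square$
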